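# Inverse Power Flow from a Single Bus: Generic Identification of Meshed Networks from Multi-Frequency Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**—At one frequency, the Kron-reduced admittance matrix of a meshed network does not determine the hidden part of the network. This paper shows that measurements at several frequencies do, and that one measured bus is enough. We consider lumped single-phase networks in which lines and loads are series RL branches, no two branches are parallel, and every bus has a shunt capacitance but no shunt conductance. For every connected topology and generic parameters, we prove that the impedance seen at one bus determines the number of buses, the topology, the load locations and all parameters, among all networks of this type with no more circuit elements. For a network with $d$ elements, any $K\ge 2d/3$ frequencies suffice, fewer than $d/2$ do not, and the identification is locally stable. Examples show that the statement fails for uniform R/X ratios, for larger competing networks, and in the presence of unknown shunt conductances. The result is a uniqueness theorem; no efficient algorithm is claimed.

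**Index Terms**—Inverse power flow problem, Kron reduction, hidden nodes, meshed networks, generic identifiability.

## I. Introduction

State estimation, control and event detection all need a model of the grid, and only a small part of a grid is usually instrumented. The inverse power flow (IPF) problem of Yuan, Low, Ardakanian and Tomlin [1] asks how much of the admittance matrix can be inferred from phasors at the measured buses. They showed that such data yield a Kron-reduced matrix, and that the reduction can be reversed for radial networks. Their method has three restrictions.

*1) Topology.* The network must be a tree. Once loops are allowed, the Kron-reduced network is itself a second explanation of the data.

*2) Coverage.* Hidden nodes must have degree at least three. More than half of the buses, including all leaves, must therefore be measured.

*3) Loads.* Hidden nodes must draw no current.

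This paper studies what can be learned when phasors are available at several frequencies, as in an impedance scan. The Kron reduction onto a single bus is then a rational function of frequency. We prove that, for a lumped RLC model with generic parameters, this one function identifies the whole network among all networks that are no larger. The network may have any size and any number of loops. Hidden buses may have any degree and may carry unknown series RL loads.

Section II reviews related work, and Section III states the model and the results. Section IV establishes the properties of radial networks that we need. Section V treats meshed networks and proves the main theorem. Section VI gives examples that mark its limits, and Section VII concludes.

## II. Related Work

Kron reduction [2] has been reversed for single-phase trees in [1], and for three-phase trees with uniform lines in [3]. Related results for trees measured at their leaves appear in [4], [5]. Data requirements for estimating an admittance matrix from phasors are studied in [6]. For meshed resistor networks, the classical theory covers critical circular planar graphs, whose topology is determined only up to star–triangle moves [7], [8]. All of these works use a single frequency.

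Frequency-dependent data are used for topology inference in power line communications, with devices at the end points [9] or at all nodes [10]. Blåsten, Isozaki, Lassas and Lu [11] recover an unknown weighted graph from boundary spectral data under a two-points condition. That condition forces the distances to the measured nodes to distinguish all nodes, so with one measured node it allows only a path. Gutkin and Smilansky [12] recover a metric graph with rationally independent edge lengths from its spectrum or scattering phase. Their proof uses a trace formula over an infinite spectrum, which a lumped network does not have.

In circuit synthesis, one impedance typically has many realizations, beginning with Foster's [13]. The dimension of the set of impedances realized by a given circuit is studied in [14]. To our knowledge, no earlier result identifies an arbitrary unknown meshed lumped network from one port.

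Three ideas in our proof come from elsewhere. Comparing the algebraic varieties of measurements of two graphs is the approach of generic unlabeled rigidity [15]. Looking for rank-one elements in a common tangent space is standard in tensor identifiability [16]. Lemma 3 rests on a classical monodromy argument [17]. The main new step is the classification of rank-one deformations in Propositions 1 and 3.

## III. IPF at Several Frequencies

### A. Problem formulation

A *topology* $\mathcal G$ consists of buses $1,\dots,N$ and $E$ branches. Branch $k$ is either a *line* between distinct buses $u,v$, with incidence vector $B_k=e_u-e_v$, or a *load* from a bus $u$ to ground, with $B_k=e_u$. The topology is *simple* if no two branches are parallel. All networks in this paper satisfy the following assumption, except in Example 3.

**Assumption 1.**

1. The lines connect all buses.
2. Branch $k$ has impedance $z_k=r_k+sl_k$ at complex frequency $s$. Bus $v$ has a capacitance $c_v$ to ground. There are no other elements.
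3. Bus 1 is measured, and no external current enters at any other bus.

A *network* is a topology together with parameters $\theta=(c,r,l)$. Its *size* is the number of elements, $d=N+2E$, and its *order* is $n=N+E$. Two networks are *isomorphic* if they differ only by a relabeling of the branches and of buses $2,\dots,N$. The admittance matrix and the measured impedance are

$$Y(s)=s\operatorname{diag}(c)+\sum_k \frac{B_kB_k^T}{z_k(s)},\qquad Z(s)=e_1^TY(s)^{-1}e_1 .$$

Thus $1/Z$ is the Kron reduction of $Y$ onto bus 1.

Physical parameters are positive. In the proofs we allow complex parameters with all $c_v,l_k\neq0$. A property holds for *generic* $\theta$ if it holds outside the zero set of a nonzero polynomial. It then holds for almost all positive $\theta$.

### B. Main results

**Theorem 1 (Identification from one bus).** *Let $\mathcal G$ be a simple topology of size $d$, and let $\theta$ be generic. Every network of size at most $d$ that has the same impedance $Z$ is isomorphic to $(\mathcal G,\theta)$.*

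The competing network need not be simple or generic.

**Corollary 1 (Finitely many frequencies).** *Let $\mathcal G$ be simple of size $d$, and fix $K\ge 2d/3$ distinct frequencies $\omega_i>0$. For generic positive $\theta$, the following hold among networks with positive parameters and size at most $d$.*

1. *The $K$ values $Z(\mathbf i\omega_i)$ determine $(\mathcal G,\theta)$ up to isomorphism.*
2. *There are $C,\epsilon_0>0$, depending on $\theta$ and the frequencies, with the following property. A network that matches these values within $\epsilon\le\epsilon_0$ has, after relabeling, topology $\mathcal G$ and parameters within $C\epsilon$ of $\theta$.*

*If $K<d/2$, the first assertion fails for generic $\theta$.*

**Remark 1.** The theorem covers the $\pi$-model, in which $c_v$ is half the total charging capacitance of the lines at $v$. The $c_v$ with $v\ne1$ are independent linear functions of the charging capacitances. The value of $c_1$ is immaterial, because it only adds $sc_1$ to $1/Z$.

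### C. State-space form

Let $B$ have columns $B_k$. Bus voltages $V$ and branch currents $I$ are governed by the symmetric $n\times n$ pencil

$$P(s)=sD+W,\qquad D=\operatorname{diag}(c,-l),\qquad W=\begin{bmatrix}0&B\\B^T&-\operatorname{diag}(r)\end{bmatrix}.$$

The response to a unit injection is $(V,I)=P^{-1}e_1$, and $Z=V_1$. For $x\in\mathbb C^n$ put

$$\phi_x=x^TP^{-1}e_1,\qquad G_x=x^TP^{-1}x,\qquad \langle x,x'\rangle=x^TD^{-1}x'.$$

We call $x\neq 0$ *isotropic* if $\langle x,x\rangle=0$. Throughout, $\tau$ denotes a polynomial of degree at most one. The pencil $P+\tau xx^T$ has impedance

$$Z[x,\tau]=Z-\frac{\tau\phi_x^2}{1+\tau G_x}. \tag{1}$$

Changing the impedance of branch $k$ is the case $x=e_k$. The derivatives of $Z$ with respect to the parameters span

$$T=\operatorname{span}\{sV_v^2,\ I_k^2,\ sI_k^2\}.$$

A network is *regular* if $Z$ has $n$ distinct poles and $\dim T=d$. We write $\Delta=\det P$, and $\mathcal P_k$ for the polynomials of degree less than $k$. The next lemma is the symmetric form of the state-space isomorphism theorem.

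**Lemma 1.** *Suppose $Z$ has $n$ distinct poles. Then $x\mapsto\phi_x$ is an isomorphism onto $\mathcal P_n/\Delta$. If a second network of order $n$, with pencil $P'$, has the same impedance, then $P=S^TP'S$ and $S^Te_1=e_1$ for some invertible $S$.*

*Proof.* The eigenvalues $\lambda_i$ of $P$ are simple, so its eigenvectors are $D$-orthogonal. A congruence therefore takes $P$ to $\operatorname{diag}(s-\lambda_i)$. It takes $e_1$ to a vector whose squared entries are the residues of $Z$. These entries are nonzero and their signs can be chosen freely. Both claims follow. ∎

Impedances of networks of size at most $d$ are determined by their first $2d$ Laurent coefficients at infinity. In these coordinates, let $\mathcal V_{\mathcal G}$ be the Zariski closure of the set of impedances on $\mathcal G$. It is irreducible, and its dimension is the generic value of $\dim T$. We use the standard facts that images of constructible sets are constructible, and that a dense constructible subset of an irreducible variety contains a nonempty Zariski-open set.

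The plan is as follows. A competing network forces $\mathcal V_{\mathcal G}=\mathcal V_{\mathcal G'}$. Each of its branches then gives a vector $x$ for which the whole two-parameter family (1) stays in $\mathcal V_{\mathcal G}$. We locate such vectors when the branches outside a spanning tree are weak, and deduce that the competitor contains those same branches.

## IV. Radial Networks

A *tree* is a network with $N-1$ lines and no loads.

### A. Squares in the tangent space

For a regular tree, define the projective variety

$$\mathcal S=\{[x]:\ \phi_x^2\in T\ \text{ and }\ s\phi_x^2\in T\}.$$

We also write $x\in\mathcal S$ or $\phi_x\in\mathcal S$. A *chord voltage* is a function $V_u$, or a function $V_u-V_{u'}$ with $u,u'$ distinct and nonadjacent.

**Proposition 1.** *A tree with generic parameters has the following properties.*

1. *It is regular.*
2. *No point of $\mathcal S$ is isotropic, and $\mathcal S$ is finite.*
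3. *No chord voltage is the product of an element of $\mathcal S$ and a polynomial of degree at most one.*

The proof is an induction on the leaves and is given in the Appendix.

Let $\mathcal A=\mathcal P_{2n}/\Delta^2$, which contains $T$. For $f=\phi_x\ne0$, define the *signature*

$$\ell_f(\nu)=\frac{f(s)^2/f(\nu)^2-1}{s-\nu}\ \bmod T .$$

This is a rational function of $\nu$ with values in $\mathcal A/T$. It will measure how a weak branch with voltage $f$ and pole $\nu$ moves $Z$ away from the impedances of the tree.

**Lemma 2.** *In a generic tree, let $\psi$ be a chord voltage and let $f=\phi_x\neq0$. If $\ell_f=\ell_\psi$, then $f$ is a constant multiple of $\psi$.*

*Proof.* Suppose not. Write $\psi=g\psi_1$ and $f=gf_1$, where $\psi_1,f_1$ are coprime polynomials of maximum degree $k\ge1$. Then $g\in\mathcal P_{n-k}/\Delta$. Equality of the signatures gives

$$g(s)^2\,\frac{\psi_1(s)^2f_1(\nu)^2-f_1(s)^2\psi_1(\nu)^2}{s-\nu}\in T\qquad\text{for all }\nu .$$

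The fraction is the Bezoutian of two coprime polynomials of maximum degree $2k$, so its $2k\times2k$ coefficient matrix is nonsingular [18]. Hence $g^2\mathcal P_{2k}\subset T$.

If $k\ge2$, then $(s-a)g\in\mathcal S$ for every $a$, although $\mathcal S$ is finite. If $k=1$, then $g\in\mathcal S$, and $\psi=\psi_1g$ contradicts Proposition 1.3. ∎

### B. Uniqueness among trees

**Lemma 3.** *Let $h$ be a rational function that is not a polynomial of degree at most one. For all but finitely many $b$, the equation $h'(s_*)=-b$ has a solution and the following holds. Let $s_j(a)$, $j\in J$, be local branches of all the roots of $h(s)+a+bs=0$. Let $f_j$ be rational functions, possibly vector-valued, such that*

$$\sum_{j\in J}\frac{f_j(s_j)}{h'(s_j)+b}$$

*is a rational function of $a$. Then the $f_j$ all take the same value at each solution $s_*$ at which they are finite.*

*Proof.* For all but finitely many $b$, the map $s\mapsto-h(s)-bs$ fixes $\infty$, and its critical points away from the poles exist and are nondegenerate. The derivative in $b$ of the critical value at $s_*$ is $-s_*$. After finitely many more $b$ are excluded, the finite critical values are therefore distinct.

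The monodromy group is then transitive and generated by transpositions, so it is the full symmetric group. Given $i\ne j$, we can thus continue the roots until $s_i$ and $s_j$ meet at $s_*$. A loop around this critical value exchanges them and leaves the sum unchanged. Hence

$$\frac{(f_i-f_j)(s_i)}{h'(s_i)+b}=\frac{(f_i-f_j)(s_j)}{h'(s_j)+b}.$$

The ratio of the denominators tends to $-1$ as the roots meet, so $(f_i-f_j)(s_*)=0$. ∎

**Proposition 2.** *A generic tree is isomorphic to every tree with the same number of buses and the same impedance.*

*Proof.* Let lines $z_i$ join bus 1 to subtrees with impedances $Z_i$. Then

$$1/Z=sc_1+\sum_iY_i,\qquad Y_i=1/(z_i+Z_i).$$

Each $Y_i$ vanishes at $0$ and at $\infty$. If its poles $\lambda$ are simple, the numbers $\lambda^{-1}\operatorname{Res}_\lambda Y_i$ therefore sum to zero. Call the tree *separated* if

- its subtrees are separated;
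- the poles of all the $Y_i$ are simple and distinct;
- the only sets of poles on which these numbers sum to zero are unions of pole sets of the $Y_i$.

Generic trees are separated. Indeed, the poles of $Y_i$ are generically simple and move with $r_i$. If a sum vanishes identically in the $z_i$, then the part that belongs to each $Y_i$ is constant. Apply Lemma 3 with $h=Z_i$, taking $f_j=1/s$ on the chosen poles and $f_j=0$ on the others. It shows that all or none of the poles of $Y_i$ are chosen.

For a separated tree, $Z$ determines $c_1$ and the minimal zero-sum sets, and hence the $Y_i$. The polynomial part of $1/Y_i$ is $z_i$, and the remainder is $Z_i$. By induction, separated trees with equal impedances are isomorphic.

Finally, the impedances of non-separated trees with $N$ buses form a set of dimension less than $3N-2$. By Proposition 1.1, this set misses the impedance of a generic tree. ∎

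## V. Meshed Networks

### A. Weak branches

Let $\mathcal G$ be any topology and $\mathcal T$ a spanning tree of its lines. Fix generic parameters $\theta_0$ on $\mathcal T$, with pencil $P_0$, order $n_0$ and impedance $Z_0$. From now on $\phi,G,T,\mathcal A,\mathcal S$ and $\ell$ refer to this tree, and $Z_{\theta'}$ denotes the impedance of $(\mathcal T,\theta')$.

Number the other branches $j=1,\dots,m$. Write $z_j=(s-\mu_j)/w_j$, and let $\psi_j=B_j^TV$ be the voltage across branch $j$ in the tree. Pad each $B_j$ with zeros to length $n_0$, and let $\varepsilon_j^2=w_j$. Rescaling the currents of these branches turns the pencil of $\mathcal G$ into

$$P=\begin{bmatrix}P_0&(\varepsilon_jB_j)_j\\ (\varepsilon_jB_j)_j^T&-\operatorname{diag}(s-\mu_j)\end{bmatrix}, \tag{2}$$

which is also defined at $\varepsilon=0$.

We cluster the poles. Fix a point $\mu$ that is neither a pole of $Z_0$ nor a zero of any $\psi_j$. Fix distinct numbers $\gamma_j$, and put

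$$\mu_j=\mu+\delta\gamma_j,\qquad \delta>0\text{ small}.$$

Let $\Gamma$ be a union of small circles around the poles of $Z_0$, with $\mu$ outside.

Let $\mathcal R$ be the manifold of strictly proper rational functions with $n_0$ simple poles. Its tangent space at $Z_0$ is $\mathcal A$. By regularity there is an analytic map $Q$, from a neighborhood of $Z_0$ in $\mathcal R$ to $\mathcal A/T$, with two properties: $Q(Z_{\theta'})=0$ for $\theta'$ near $\theta_0$, and $dQ$ at $Z_0$ is the quotient map. Put

$$\ell_j(\theta',\nu)=dQ_{Z_{\theta'}}\!\left(\frac{\psi_j(s)^2/\psi_j(\nu)^2-1}{s-\nu}\right),$$

with $\psi_j$ evaluated at $\theta'$. Then $\ell_j(\theta_0,\cdot)=\ell_{\psi_j}$.

A pencil close to (2) at $\varepsilon=0$ has an impedance of the form

$$F+\sum_j\frac{\rho_j}{s-\nu_j},$$

where $F\in\mathcal R$ is the sum of the principal parts inside $\Gamma$, and $\nu_j$ is the eigenvalue near $\mu_j$. We call $(F,\nu,\rho)$ its *coordinates*. Let $\mathcal U_\delta$ be the set on which

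$$\sup_\Gamma|F-Z_0|<\eta,\qquad|\nu_j-\mu_j|<\eta\delta,\qquad|\rho_j|<\eta\delta .$$

**Lemma 4.** *There is $\eta>0$ such that the following holds for all small $\delta$. The parameters $(\theta',\mu',w')$ of $\mathcal G$ in a neighborhood of $(\theta_0,(\mu_j),0)$ are mapped isomorphically onto a closed submanifold $\mathcal X_\delta$ of $\mathcal U_\delta$. On it, with constants independent of $\delta$,*

$$\rho_j=-w'_j\big(\psi_j(\mu'_j)^2+O(|w'|/\delta)\big),\qquad F=Z_{\theta'}+O(|\rho|), \tag{3}$$

$$Q(F)=\sum_j\rho_j\,\ell_j(\theta',\nu_j)+O(|\rho|^2/\delta). \tag{4}$$

*Proof.* Put $s=\mu+\delta t$, $\mu'_j=\mu+\delta\gamma'_j$ and $w'_j=\delta v_j$. The Woodbury formula gives

$$Z=Z_{\theta'}-\psi^T(\mathrm{Id}+HM)^{-1}H\psi,\qquad H=\operatorname{diag}\frac{w'_j}{s-\mu'_j}=\operatorname{diag}\frac{v_j}{t-\gamma'_j},$$

where $\psi=(\psi_j)$ and $M=(B_i^TP_0^{-1}B_j)$ are evaluated at $\theta'$.

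On $\Gamma$, and on fixed small circles around the $\gamma_j$ in the $t$-plane, this expression is analytic in $(\theta',\gamma',v,\delta)$, including at $\delta=0$. By Rouché's theorem each circle contains one eigenvalue. Contour integration shows that $F$, $(\nu_j-\mu)/\delta$ and $\rho_j/\delta$ are analytic in the same variables. It also gives the formula for $\rho_j$, the estimate $\nu_j=\mu'_j+O(|w'|)$, and

$$F=Z_{\theta'}-\sum_jw'_j\frac{\psi_j(s)^2-\psi_j(\mu'_j)^2}{s-\mu'_j}+O(|w'|^2).$$

At $v=0$ and $\delta=0$, the differential of the scaled coordinates with respect to $(\theta',\gamma',v)$ is block triangular and injective. The map is therefore an embedding on a polydisc independent of $\delta$. For small $\eta$, the boundary of the polydisc maps outside $\mathcal U_\delta$. Applying $Q$ to the last display gives (4). ∎

Taking all $w'_j\ne0$ shows that **every topology is generically regular**. In particular, $\dim\mathcal V_{\mathcal G}$ equals the size of $\mathcal G$.

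### B. Admissible vectors

Now let $\mathcal G$ be simple. The $\psi_j$ are then chord voltages, and no two are proportional. Fix a representative $y$ of each point of $\mathcal S$, and put $Q_y(\tau)=Q(Z_0[y,\tau])$. By (1), $Q_y$ vanishes to order at least two at $\tau=0$.

Let $\mathcal F$ be the finite set of the functions $V_u$, $V_u-V_{u'}$ with $u\neq u'$, and $\phi_y$ with $y\in\mathcal S$. By Lemma 2, all but finitely many $\mu$ satisfy the following conditions, which we impose.

- **(M1)** $\mu\neq0$, and no function in $\mathcal F$ has a zero or pole at $\mu$.
- **(M2)** $\ell_f(\mu)\ne\ell_{\psi_j}(\mu)$ whenever $f\in\mathcal F$ is not proportional to $\psi_j$. By Proposition 1.3, this includes every $f=\phi_y$.
- **(M3)** If $Q_y\not\equiv0$, its homogeneous part of lowest degree is nonzero at $\tau=s-\mu$.

Write $x=(y,\xi)\in\mathbb C^{n_0}\times\mathbb C^m$. Call $x\ne0$ *admissible at $\varepsilon$* if the coordinates of $P+\tau xx^T$ lie in $\mathcal X_\delta$ for all small $\tau$. By the identity theorem, they then lie in $\mathcal X_\delta$ on any polydisc of $\tau$ around $0$ on which they are analytic and stay in $\mathcal U_\delta$. For fixed $\delta$, one polydisc serves for all unit vectors $x$ and all small $\varepsilon$. Limits of admissible unit vectors are therefore admissible.

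**Proposition 3 (Classification).** *Let $\zeta>0$. For all sufficiently small $\delta$ the following holds. Let $\varepsilon\to0$ along a ray with no zero component. Let $x(\varepsilon)$ be admissible unit vectors converging to $(y,\xi)$. Then either*

1. *$y=0$ and $\xi$ has exactly one nonzero entry, or*
2. *$y\in\mathcal S$ and $|\xi|\le\zeta|y|$.*

*Proof.* For any $x=(y,\xi)$, eliminating the last $m$ coordinates from $P+\tau xx^T$ leaves

$$P_0+\sum_j\frac{w_jB_jB_j^T}{s-\mu_j}+\sigma\,\tilde y\tilde y^T, \tag{5}$$

where

$$\tilde y=y+\sum_j\frac{\varepsilon_j\xi_jB_j}{s-\mu_j},\qquad \sigma=\frac{\tau}{1+\tau g},\qquad g=-\sum_j\frac{\xi_j^2}{s-\mu_j}.$$

Put $h=1/g$ when $\xi\ne0$, and $\tau=a+bs$. The poles of $\sigma$ are among the roots $s_j$ of $h+\tau$, and

$$\operatorname{Res}_{s_j}\sigma=-\frac{h(s_j)^2}{h'(s_j)+b}. \tag{6}$$

For small $\tau$ there is one root near each $\mu_j$ with $\xi_j\ne0$, and there are no others. If $\xi$ has at least two nonzero entries, Lemma 3 applies to $h$.

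*Case 1: the limit has $y=0$.* Here $\delta$ is fixed. Let $J$ be the support of the limit $\xi$. Put $\kappa=|(y(\varepsilon),\varepsilon)|$, and pass to a subsequence on which $(y(\varepsilon),\varepsilon)/\kappa\to(\hat y,\hat\varepsilon)$. By (5), on $\Gamma$ and on small circles around the $\mu_j$,

$$\frac{Z_0-Z[x,\tau]}{\kappa^2}\to\Xi=\sum_j\frac{\hat\varepsilon_j^2\psi_j^2}{s-\mu_j}+\sigma\chi^2,\qquad \chi=\phi_{\hat y}+\sum_j\frac{\hat\varepsilon_j\xi_j\psi_j}{s-\mu_j}.$$

The function $\chi$ is nonzero. Indeed, either $\hat\varepsilon=0$ and $\hat y\ne0$, or all $\hat\varepsilon_j\neq0$ and $\chi$ has a pole at each $\mu_j$ with $j\in J$.

For $j\in J$ and generic $\tau$, the singularities of the two terms of $\Xi$ at $\mu_j$ cancel. For $j\notin J$, the residue at $\mu_j$ does not depend on $\tau$. The principal parts of $\Xi$ inside $\Gamma$ are rational in $(a,b)$. Dividing (4) by $\kappa^2$ and passing to the limit therefore shows that

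$$\sum_{j\in J}\chi(s_j)^2\,\ell_{\psi_j}(s_j)\operatorname{Res}_{s_j}\sigma$$

is rational in $(a,b)$. Apply (6) and Lemma 3, and let $b$ vary. The functions $\chi^2h^2\ell_{\psi_j}$, $j\in J$, then agree at infinitely many points, so they coincide. Lemma 2 gives $|J|=1$.

*Case 2: the limit has $y\ne0$.* The vector $x=(y,\xi)$ is admissible at $\varepsilon=0$, where

$$Z[x,\tau]=Z_0-\frac{\sigma\phi_y^2}{1+\sigma G_y}. \tag{7}$$

Here $\rho=O(|\tau|^2)$ and $F=Z_0-\tau\phi_y^2+O(|\tau|^2)$. By (4), $y\in\mathcal S$.

Suppose the bound on $\xi$ fails along a sequence $\delta\to0$. Since $\mathcal S$ is finite, we may rescale and assume that $y$ is one fixed representative. We may also assume that $\kappa=|\xi|^{-2}$ has a finite limit and that $\xi/|\xi|\to\xi^*$. Let $J$ be the support of $\xi^*$.

Put $s=\mu+\delta t$, and now take $\tau=\kappa\delta(a+bt)$. With $\hat g=-\sum_j\kappa\xi_j^2/(t-\gamma_j)$, partial fractions give

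$$\frac{\sigma}{\kappa\delta}=\frac{a+bt}{1+(a+bt)\hat g}=At+A'+\sum_j\frac{R_j}{t-t_j},\qquad A=\frac{b}{1-b\kappa\sum_j\xi_j^2}.$$

On a small polydisc of $(a,b)$ independent of $\delta$, these coefficients are analytic and converge as $\delta\to0$. Moreover $R_j\to0$ for $j\notin J$. Integrating (7) around the circles in the $t$-plane gives

$$\rho_j=-\kappa\delta^2\big(R_j\phi_y(\mu)^2+O(\delta)\big),$$

and Rouché's theorem gives $\nu_j=\mu+\delta(t_j+o(1))$.

Put $\tau_*=\kappa A(s-\mu)+\kappa\delta A'$ and $\phi_*=\phi_y/(1+\tau_*G_y)$. On $\Gamma$, (7) reads

$$Z[x,\tau]=Z_0[y,\tau_*]-\kappa\delta^2\Big(\sum_jR_j\Big)\frac{\phi_*^2}{s-\mu}+O(\kappa\delta^3).$$

The coordinates thus stay in $\mathcal U_\delta$ on a polydisc of $(a,b)$ independent of $\delta$, and (4) holds there. Substituting both expansions into (4) yields

$$\lim_{\delta\to0}\frac{Q_y(\tau_*)}{\kappa\delta^2}=\sum_{j\in J}R_j(a,b)\,\beta_j(b), \tag{8}$$

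$$\beta_j(b)=dQ_{Z_{\theta'}}\!\left(\frac{\phi_*(s)^2-\phi_*(\mu)^2}{s-\mu}\right)-\phi_y(\mu)^2\,\ell_j(\theta',\mu).$$

Here $R_j$, $\phi_*$ and $\theta'$ denote limits. The limit of $\tau_*$ depends only on $b$. By (3), $Z_{\theta'}$ is the limit of $Z_0[y,\tau_*]$. Hence $\beta_j$ is a continuous function of $b$ alone, and

$$\beta_j(0)=\phi_y(\mu)^2\big(\ell_{\phi_y}(\mu)-\ell_{\psi_j}(\mu)\big).$$

By (M1) and (M2), the vectors $\beta_j(0)$ are nonzero and distinct.

We claim that for small $b\ne0$ the left side of (8) does not depend on $a$. This is clear if $Q_y\equiv0$. Otherwise let $Q_y^{(k)}$, $k\ge2$, be its lowest homogeneous part. By (M3), $|Q_y(\tau_*)|$ is at least a constant times $|\kappa A|^k$. The limit (8) is finite, so $\kappa^{k-1}/\delta^2$ is bounded and $\kappa\to0$. The left side of (8) is then the limit of $\kappa^{k-1}\delta^{-2}A^kQ_y^{(k)}(s-\mu)$, which does not involve $a$.

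If $|J|\ge2$, apply (6) and Lemma 3 in the variable $t$, with $h=1/\lim\hat g$ and $f_j=h^2\beta_j(b)$. For all but finitely many small $b$ we have $h(s_*)\ne0$, so the $\beta_j(b)$, $j\in J$, are equal. Letting $b\to0$ gives a contradiction.

If $J=\{j\}$, then

$$R_j=\frac{\xi_j^{*2}(a+b\gamma_j)^2}{(1-b\xi_j^{*2})^3}$$

is not constant in $a$. Hence $\beta_j(b)=0$, which is again a contradiction as $b\to0$. ∎

### C. Proof of Theorem 1

*Step 1: Reduction.* There are finitely many topologies $\mathcal G'$ of size at most $d$, so we may fix one. If $\mathcal V_{\mathcal G}\not\subset\mathcal V_{\mathcal G'}$, a generic impedance on $\mathcal G$ is not realized on $\mathcal G'$.

Otherwise, comparing dimensions shows that the varieties are equal and that $\mathcal G'$ has size $d$. A generic point comes from regular networks on both topologies, so their orders also agree. Hence $\mathcal G'$ has $N$ buses and $E$ branches. If $m=0$, both are trees and Proposition 2 applies.

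Let $m\ge1$. The set of $\theta$ that have a non-isomorphic competitor on $\mathcal G'$ is constructible. Suppose, for a contradiction, that it contains a nonempty Zariski-open set $\Theta$. Shrink $\Theta$ so that its networks are regular and their impedances are smooth points of $\mathcal V_{\mathcal G}$. The map $\theta\mapsto Z$ is then a local isomorphism from $\Theta$ to $\mathcal V_{\mathcal G}$.

*Step 2: Choice of a sequence.* Choose $\theta_0$ generic. In addition to Propositions 1 and 2, we require that

- $Z_0$ is a smooth point of $\mathcal V_{\mathcal T}$;
- for each topology $\mathcal H$ of size at most $d$, $Z_0\in\mathcal V_{\mathcal H}$ only if $\mathcal V_{\mathcal T}\subset\mathcal V_{\mathcal H}$;
- $1/c_u+1/c_v\ne0$ for all $u,v$.

Then choose, in this order, $\mu$ satisfying (M1)–(M3), generic $\gamma_j$, a small $\zeta$, a small generic $\delta$, and a generic $\hat w\in\mathbb C^m$. By continuity, (M2) also holds at each $\mu_j$. The networks with $w=\vartheta\hat w$ lie in $\Theta$ for all small $\vartheta>0$. Pick a non-isomorphic competitor for each, and let $\vartheta\to0$, passing to subsequences as needed.

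*Step 3: Finding $m$ branches of the competitor.* Lemma 1 transports the competitor's branches to vectors $x_k=\sqrt{l'_k}\,S^Te_k$ for the pencil (2). They are mutually orthogonal and satisfy $\langle x_k,x_k\rangle=-1$.

The function $Z[x_k,\tau]$ is the impedance of the competitor with one branch changed. It lies in $\mathcal V_{\mathcal G'}=\mathcal V_{\mathcal G}$, so by Step 1 it comes from nearby parameters on $\mathcal G$. Thus $x_k$ is admissible.

By Proposition 1.2, $|\langle y,y\rangle|\ge C_0|y|^2$ on $\mathcal S$ for some $C_0>0$. For $\zeta^2<C_0/2$, no limit allowed by Proposition 3 is isotropic. The $x_k$ are therefore bounded, and we may assume they converge. Let $\mathbf e_j$ be the coordinate vector of the weak branch $j$. Each limit is either some $\pm\mathbf e_j$, or a vector $(y,\xi)$ with $|y|=O(1)$ and $|\xi|=O(\zeta)$. The constants do not depend on $\zeta$ or $\delta$.

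We claim that every $\mathbf e_j$ occurs up to sign. The orthogonal complement of the $x_k$ is spanned by the competitor's bus vectors. The quadratic form $x^TD^{-1}WD^{-1}x$ vanishes on it, because the form is preserved by the congruence and the competitor's matrix $W'$ has a zero bus block. In particular, the form vanishes at

$$\mathbf e_j+\sum_k\langle\mathbf e_j,x_k\rangle x_k .$$

If $\pm\mathbf e_j$ is not a limit, this vector tends to $\mathbf e_j+O(\zeta)$, where the form equals $\mu_j+O(\zeta)$. Since $\mu\ne0$, this is impossible for small $\zeta$ and $\delta$.

Relabel and adjust signs so that $x_j\to\mathbf e_j$ for $j\le m$, and put $X=(x_1,\dots,x_m)$.

*Step 4: The rest of the competitor is $\mathcal T$.* Deleting these $m$ branches from the competitor leaves the impedance

$$Z-e_1^TP^{-1}X\,(X^TP^{-1}X)^{-1}X^TP^{-1}e_1 .$$

This tends to $Z_0$ uniformly near infinity. Let $\mathcal H$ be the topology of the remaining component of bus 1. Then $Z_0\in\mathcal V_{\mathcal H}$, and so $\mathcal V_{\mathcal T}\subset\mathcal V_{\mathcal H}$.

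The topology $\mathcal H$ has at most $N$ buses and at most $N-1$ branches. Comparing dimensions forces equality in both counts. Thus $\mathcal H$ is a tree and $\mathcal V_{\mathcal H}=\mathcal V_{\mathcal T}$. Since $Z_0$ is a smooth point, the remaining impedance equals $Z_{\theta'}$ for some $\theta'\to\theta_0$. By Proposition 2, after relabeling, the remaining network is $(\mathcal T,\theta')$.

*Step 5: The deleted branches are the true ones.* Let them have incidence vectors $B'_j$, voltages $\psi'_j=B_j'^TV$, and impedances $(s-\mu'_j)/w'_j$. The $j$th diagonal entry of $-(X^TP^{-1}X)^{-1}$ is

$$s-\mu'_j+w'_jG_{B'_j}(s),$$

with $G$ evaluated at $\theta'$, and it tends to $s-\mu_j$. At $\theta_0$ the function $G_{B'_j}$ is nonconstant, because its coefficient of $1/s$ at infinity is $1/c_u$ or $1/c_u+1/c_v$. Hence $w'_j\to0$ and $\mu'_j\to\mu_j$.

Lemma 4 now applies to both networks, provided $\delta$ was chosen small enough for each of the finitely many choices of the $B'_j$. The two networks have the same coordinates. Subtracting their equations (4), dividing by $\vartheta$ and using (3) gives

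$$\sum_j\hat w_j\,\psi_j(\mu_j)^2\big(\ell_{\psi_j}(\mu_j)-\ell_{\psi'_j}(\mu_j)\big)=0 .$$

This is one of finitely many linear conditions on $\hat w$, which is generic. Every term must therefore vanish. By (M2), $\psi'_j$ is proportional to $\psi_j$, and Lemma 1 gives $B'_j=\pm B_j$.

The competitor is thus a network on $\mathcal G$ with parameters in the neighborhood of Lemma 4. The parametrization there is injective, so the two networks coincide. This contradiction proves the theorem. ∎

### D. Proof of Corollary 1

For positive parameters and $\omega\neq0$, the matrix $Y(\mathbf i\omega)$ is invertible. Indeed, if $YV=0$, then $\operatorname{Re}V^HYV=0$ gives $B^TV=0$, and hence $V=0$.

Connectedness gives $N\le E+1$, so a network of size at most $d$ has order at most $(2d+1)/3$. Also $\Delta(0)=0$ if the network has no loads. A network with a load has $N\le E$ and order at most $2d/3$.

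Consider the difference of two impedances. If neither network has a load, their denominators share the factor $s$, and the difference has a numerator of degree at most $(4d+2)/3-2$. Otherwise it has a numerator of degree at most $(4d+1)/3-1$. Both bounds are less than $2K$. Agreement at the $2K$ points $\pm\mathbf i\omega_i$ therefore forces equality. For real parameters, the values at $-\mathbf i\omega_i$ are the conjugates of the measured ones. The first assertion now follows from Theorem 1.

For the second, consider the sampling map $\theta\mapsto(Z(\pm\mathbf i\omega_i))_i$ on complex parameters. Equal samples still imply equal impedances, so the closure of its image has dimension $d$. This closure is not contained in the corresponding closure for a non-isomorphic topology of size at most $d$. Otherwise the two would be equal, and their generic point would contradict Theorem 1. Generic samples thus lie at positive distance from those of every other topology.

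At generic $\theta$, the sampling map is also a local isomorphism onto the closure of its image. Samples from $\mathcal G$ within $\epsilon$ are therefore attained by parameters within $C\epsilon$ of $\theta$. Theorem 1 applies to those parameters and identifies the network.

If $K<d/2$, the real sampling map goes from $\mathbb R^d$ to a space of lower dimension. By the constant rank theorem, its fiber through a generic point has positive dimension. ∎

## VI. Examples

**Example 1 (Uniform R/X ratio).** Take any network with positive parameters, no loads, and $r_k=\alpha l_k$ on all lines. Then

$$(s+\alpha)Y=t\operatorname{diag}(c)+L,\qquad t=s(s+\alpha),$$

where $L$ is the Laplacian with weights $1/l_k$. Its Schur complement onto bus 1 vanishes at $t=0$. Diagonalizing the hidden block gives Foster's expansion [13]:

$$\frac1Z=sc_1+\sum_{i=1}^{N-1}\frac{a_is}{s^2+\alpha s+\lambda_i},\qquad a_i\ge0,\quad\lambda_i>0 .$$

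Each nonzero term is the admittance of a line with $l=1/a_i$ and $r=\alpha/a_i$, ending at a capacitance $a_i/\lambda_i$. The network is thus indistinguishable from a star of no greater size. Genericity cannot be dropped from Theorem 1.

**Example 2 (Larger competitors).** Replace an unloaded leaf by two copies, each with twice the line impedance and half the capacitance. The impedance is unchanged, so some bound on the size of the competitor is necessary.

**Example 3 (Shunt conductances).** Allow an unknown conductance $g_v$ at every bus. Take a three-bus path measured at one end, with positive parameters and uniform ratios $r/l=\alpha$ and $g/c=\alpha'$. The computation of Example 1 with $t=(s+\alpha)(s+\alpha')$ gives an equivalent three-bus star with positive parameters.

The two second-order terms have coprime denominators, so they vary continuously when the path is perturbed. Each remains of the form $1/\big(r+sl+1/(g+sc)\big)$ with positive parameters. In this larger model, uniqueness from one bus fails on an open set.

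## VII. Conclusions

For simple lumped networks of RL lines, RL loads and bus capacitances with generic parameters, the frequency response at one bus determines the network among all networks that are no larger. A number of frequencies linear in the size suffices, within a factor of about $4/3$ of the minimum. In this setting, loops, sparse metering and hidden RL loads are no obstacle to uniqueness.

The theorem uses more frequencies than [1] and assumes frequency-independent elements. It gives no bound on the constants in Corollary 1, which should be expected to deteriorate with network size. Open problems include efficient reconstruction, the trade-off between meters and conditioning, unbalanced three-phase lines, and whether a second measured bus restores uniqueness when shunt conductances are present.

## Appendix: Proof of Proposition 1

In a regular tree, $0$ is a simple eigenvalue with eigenvector $(\mathbf 1,0)$. Every $V_u$ has residue $1/\sum_vc_v$ there. This pole does not move with the parameters, so elements of $T$ have at most a simple pole at $0$, and elements of $\mathcal S$ have none. This proves assertion 3 for the chord voltages $V_u$.

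Regularity is a Zariski-open condition. Among regular trees, the existence of an isotropic point of $\mathcal S$ is a closed condition, since projective space is complete. The same holds for the failure of assertion 3 for a given chord voltage. It therefore suffices to show that none of these failures occurs for all parameters. Finiteness of $\mathcal S$ then follows, because a projective variety of positive dimension meets every quadric.

We use induction on $N$. For $N=1$, $T$ is spanned by $1/s$ and $\mathcal S$ is empty.

**Attaching a weak leaf.** Let $v\ne1$ be a leaf with neighbor $p$. Give the tree without $v$ generic parameters, and denote its objects by $Z_0,T_0,\mathcal S_0$. Let $\Omega$ be the finite set consisting of the poles of $Z_0$, the zeros of $V_p$, and the zeros of the functions in $\mathcal S_0$. It contains $0$.

For $\mu_1,\mu_2\notin\Omega$, put $q=(s-\mu_1)(s-\mu_2)$, and attach $v$ with

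$$l=1/w,\qquad r=-(\mu_1+\mu_2)/w,\qquad c_v=w/q(0).$$

The new line carries the current $wsV_p/q$, and $V_v=q(0)V_p/q$. Write $x=(y,\alpha/w,\beta/q(0))$, where the last two entries belong to the new line and the new bus. With $\lambda=\alpha s+\beta$,

$$\phi_x=\phi_y+\frac{\lambda V_p}{q},\qquad \langle x,x\rangle=\langle y,y\rangle+\frac{\beta^2/q(0)-\alpha^2}{w}. \tag{9}$$

Away from the $\mu_j$ and the poles of $Z_0$, the functions $\phi_y$ and $V_p$ differ by $O(w)$ from those of the smaller tree. From here on they denote the latter. After rescaling, the generators of $T$ converge at rate $O(w)$ to a basis of

$$T_*=T_0\oplus\operatorname{span}\{s,s^2,s^3\}\,V_p^2/q^2 .$$

The sum is direct, even if $\mu_1=\mu_2$, because every nonzero element of the second summand has a pole at a root of $q$.

Now let $\mu_1\ne\mu_2$. For small $w\ne0$, the impedance $Z_0-wsV_p^2/(q+wsG_{e_p})$ has poles near those of $Z_0$ and near $\mu_1,\mu_2$. This proves assertion 1.

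Let $x_w\in\mathcal S$ be normalized by $|(y,\alpha,\beta)|=1$. Along a sequence $w\to0$, the functions $\phi_{x_w}$ converge to some $\chi\neq0$ with $\tau\chi^2\in T_*$ for all $\tau$. The functional

$$\Lambda(f)=\sum_{j=1,2}\operatorname{Res}_{\mu_j}\frac{f}{sV_p^2},$$

viewed as an integral over fixed circles, annihilates $T_*$. Put $f_y=\phi_y/V_p$. Evaluating the terms without $f_y$ by their residues at $0$ gives

$$\Lambda\Big(\tau\big(\phi_y+\lambda V_p/q\big)^2\Big)=\sum_j\operatorname{Res}_{\mu_j}\frac{\tau\,\big(2\lambda f_y+\beta^2/q(0)\big)}{sq}.$$

Since $\tau$ is arbitrary, the entries of $x_w$ satisfy

$$2\lambda(\mu_j)f_y(\mu_j)+\beta^2/q(0)=O(w),\qquad j=1,2. \tag{10}$$

The left side is exactly zero for any $\chi=\phi_y+\lambda V_p/q$ with $\tau\chi^2\in T_*$ for all $\tau$.

**Assertion 2.** Suppose that $x_w$ can always be chosen isotropic. If $\lambda\to0$, the limit of $y$ lies in $\mathcal S_0$, so $f_y(\mu_j)$ stays away from zero. Then (10) gives $\lambda=O(w)$, and (9) makes the limit of $y$ isotropic. This contradicts the induction hypothesis.

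The limit therefore has $\lambda\ne0$, and $\beta^2=q(0)\alpha^2$ by (9). Scale it so that $\alpha=1$, and write $\mu_1=a^2$, $\mu_2=b^2$, $\beta=ab$. Consider the set of pairs $(a,b)$ for which some $y$ satisfies

$$\tau\big(\phi_y+(s+ab)V_p/q\big)^2\in T_*\qquad\text{for all }\tau .$$

This set is constructible, and for generic $(a,b)$ it contains $(a,b)$ or $(a,-b)$. Hence it contains a nonempty Zariski-open set. Take a sequence in it with $a^2\ne b^2$ that tends to $(a_0,-a_0)$, where $a_0^2\notin\Omega$. By (10),

$$2a(a+b)f_y(a^2)=2b(a+b)f_y(b^2)=-1 .$$

Thus $|y|\to\infty$. A limit $\hat y$ of $y/|y|$ satisfies $\tau\phi_{\hat y}^2\in T_*$ for $q=(s-a_0^2)^2$. These functions have no pole at $a_0^2$, so $\hat y\in\mathcal S_0$. But $af_y(a^2)=bf_y(b^2)$ gives $\phi_{\hat y}(a_0^2)=0$ in the limit. This contradicts $a_0^2\notin\Omega$.

**Assertion 3.** Suppose that it fails for $\psi=V_u-V_{u'}$ at all regular parameters. Normalizing the polynomial factor and letting $w\to0$ gives $\psi_*=\kappa\chi$. Here $\psi_*\neq0$ is the limit of $\psi$, and $\kappa$ is a nonzero polynomial of degree at most one.

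*Case 1: $v\notin\{u,u'\}$.* Then $\psi_*$ is regular at both $\mu_j$. So $\chi$ is regular at one of them, and $\lambda$ vanishes there. By (10), $\beta=0$, and hence $\lambda=0$. Then $\chi\in\mathcal S_0$, which contradicts the induction hypothesis.

*Case 2: $v=u$.* Then

$$\psi_*=V_p\big(q(0)/q-f\big),\qquad f=V_{u'}/V_p .$$

We have $f(0)=1$. Since $u'\ne p$, Lemma 1 shows that $f$ is nonconstant. Also $\kappa(\mu_j)\ne0$, because $\psi_*$ has a pole at $\mu_j$ and $\chi$ has at most a simple pole there.

Put $k=\mu_1/\mu_2$ and $t=k\,\kappa(\mu_1)/\kappa(\mu_2)$. Computing the residues in $\Lambda(\tau\psi_*^2/\kappa^2)=0$, for $\tau=s-\mu_2$ and for $\tau=s-\mu_1$, gives

$$2(1-k)^2f(\mu_1)=1-4k+t^2+2k^2/t,$$

$$2(1-k)^2f(\mu_2)=k^2-4k+2t+k^2/t^2 .$$

Fix $\mu_2\notin\Omega$ with $f(\mu_2)^2\ne1$, and let $\mu_1\to0$. The first equation shows that $t$ is bounded. The second then shows that $k/t$ is bounded. The first now gives $t^2\to1$, and the second gives $f(\mu_2)=\pm1$, a contradiction. ∎
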